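# Limits of postoptimal analysis of the multicriteria center location problem in the plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multicriteria combinatorial center location problem is considered in which the costs are weighted Euclidean distances between distinct points of the plane and the perturbations are displacements of these points. The known stability criteria in terms of binary relations are shown to remain exact if there is one criterion or if the weights do not depend on the site. With two criteria and two feasible solutions, recognizing stability of a Pareto optimum is already complete for the universal theory of the reals. This holds even if the weights of each consumer differ by a factor of at most $1+\eta$, for any fixed $\eta>0$. The same class contains problems with exponential order of instability and problems with a doubly exponentially small positive stability radius. Both growth rates are best possible. Numerical examples are given.

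**Mathematics subject classification:** 90C27, 90C29, 90C31, 90B80, 68Q17.

**Keywords and phrases:** Center location problem, Pareto optimal trajectory, lexicographically optimal trajectory, trajectory stability, stability radius, existential theory of the reals, tensegrity.

## 1 Introduction

The data of a location problem come from measurements, so it matters whether an optimal solution survives small errors in them. In multicriteria combinatorial optimization this question is usually studied under independent perturbations of all costs. In that setting stability criteria are known for bottleneck and minimin problems and for wider classes of regular criteria (see, e.g., [1–3]). For scalar min-sum and min-max problems the stability radius can be computed in polynomial time whenever the optimum can [4].

For the center location problem, Emelichev, Girlich and Karelkina [5] characterized stable Pareto optima and stable lexicographic optima by binary relations between trajectories. To prove necessity they change selected entries of the cost matrix and keep the other entries fixed. In a planar problem, however, a cost is a tariff multiplied by a distance (see, e.g., [6]), and an error in one position changes many costs at once. Perturbation of the data points is a familiar model in continuous location theory (see, e.g., [7]). It is therefore natural to ask how far the results of [5] extend to displacements of the points.

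The present work answers this question. The criteria of [5] extend without change if there is one criterion or if the tariffs do not depend on the site (Theorem 1). Now take two criteria and two feasible trajectories, and let the tariffs of each consumer vary within a factor $1+\eta$, where $\eta>0$ is arbitrarily small. In this class:

- recognizing stability of a Pareto optimum is $\forall\mathbb R$-complete (Theorem 2);
- with $O(N)$ points, an optimum may be unstable although displacements of size $\varepsilon$ let a dominating trajectory gain only $O(\varepsilon^{2^{N-1}})$ (Theorem 3);
- with $O(N)$ points and data of $O(\log N)$ bits, the stability radius may be positive and at most $2^{-2^{N-1}}$ (Theorem 4).

The last two bounds are matched, up to the constant in $O(N)$, by bounds valid for all planar problems. The completeness result also holds for two lexicographically ordered criteria, but there our construction needs unrestricted tariffs at one consumer.

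The closest earlier hardness results concern rigidity of bar linkages, which is $\forall\mathbb R$-complete [8, 9]. Those constructions rely on exact distance constraints. Our reduction has only cables, all of which must become strictly shorter, and struts with one common end. Frameworks with such a star of struts are studied in [10]. The idea of obtaining hardness from second-order expansions of curved inequalities is due to Miltzow and Schmiermann [11]. Their theorem assumes exact addition constraints, which we do not have. Repeated squaring is a standard source of exponential orders of contact, both for polynomials [12] and for mechanisms [13]. The argument for membership in $\forall\mathbb R$ is also standard (cf. [8, 14]).

## 2 Basic definitions and notations

Let $N_m=\{1,\dots,m\}$ be the set of sites, $N_n$ the set of consumers and $N_s$ the set of criteria. We identify the plane with $\mathbb C$ and denote the imaginary unit by $\mathbf i$. The initial *configuration* $X=(x_1,\dots,x_m,y_1,\dots,y_n)$ lists the positions of the sites and consumers, which are assumed pairwise distinct. Given *tariffs* $w_{ijk}>0$, the cost matrix $A(X)$ has the entries
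$$a_{ijk}(X)=w_{ijk}|x_i-y_j|.$$
Let $T$, $|T|\ge2$, be a family of nonempty subsets of $N_m$, called *trajectories*. The vector criterion $f=(f_1,\dots,f_s)$ is given by
$$g_{jk}(t,X)=\min_{i\in t}a_{ijk}(X),\qquad f_k(t,X)=\max_{j\in N_n}g_{jk}(t,X)\to\min_{t\in T}.$$

A trajectory $t$ *dominates* $t^0$ at $X$ if $f(t,X)\le f(t^0,X)$ and $f(t,X)\ne f(t^0,X)$. The Pareto set $P^s(X)$ consists of the undominated trajectories. Put $L_0^s(X)=T$, and let $L_k^s(X)$ be the set of minimizers of $f_k$ on $L^s_{k-1}(X)$. Then $L^s(X)=L_s^s(X)$ is the set of lexicographic optima.

The tariffs are *site-independent* if $w_{ijk}=w_{jk}$. They are *$\eta$-uniform* if
$$w_{ijk}\le(1+\eta)w_{i'jk'}\quad\text{for all } i,i',j,k,k'.$$

A perturbation replaces $X$ by a configuration $X'$ and keeps the tariffs. By $\|X'-X\|$ we denote the largest displacement of a point. A trajectory $t^0\in P^s(X)$ is *stable* if $t^0\in P^s(X')$ for all $X'$ sufficiently close to $X$. It is *matrix stable* if it stays Pareto optimal for all cost matrices sufficiently close to $A(X)$; this is the notion studied in [5]. Both notions are defined in the same way for $t^0\in L^s(X)$.

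For $t^0\in P^s(X)$ define the *stability radius* and the *loss function*:
$$R(t^0)=\inf\{\|X'-X\|:\ t^0\notin P^s(X')\},$$
$$\Delta(\varepsilon)=\max\{f_k(t^0,X')-f_k(t,X'):\ k\in N_s,\ t\in T,\ \|X'-X\|\le\varepsilon,\ f(t,X')\le f(t^0,X')\}.$$
Here $\inf\emptyset=\infty$. Instability of $t^0$ is equivalent to $R(t^0)=0$, and also to $\Delta(\varepsilon)>0$ for all $\varepsilon>0$. If $\Delta(\varepsilon)=(C+o(1))\varepsilon^\omega$ as $\varepsilon\to0$ with $C>0$, we call $\omega$ the *order of instability*.

In algorithmic statements $T$ is given as a list. The *data* are the coordinates of the points and the squares of the tariffs, and they are assumed rational. The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to real solvability of a Boolean combination of polynomial inequalities with integer coefficients. The class $\forall\mathbb R$ consists of their complements. Recall that $\mathrm{NP}\subseteq\exists\mathbb R$.

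## 3 Properties

Following [5], put
$$J_k(t)=\{j:\ g_{jk}(t,X)=f_k(t,X)\},\qquad N_{jk}(t)=\{i\in t:\ a_{ijk}(X)=g_{jk}(t,X)=f_k(t,X)\},$$
$$t^0\vdash_k t\iff J_k(t^0)\subseteq J_k(t)\ \ \&\ \ \forall j\in J_k(t^0)\ \big(N_{jk}(t^0)\supseteq N_{jk}(t)\big).$$

**Property 1** ([5, Theorems 1 and 2]). *A trajectory $t^0\in P^s(X)$ is matrix stable if and only if*
$$t^0\vdash_k t\quad\text{for all }k\in N_s\text{ and all }t\in T\text{ with }f(t,X)=f(t^0,X).\tag{1}$$
*A trajectory $t^0\in L^s(X)$ is matrix stable if and only if*
$$t^0\vdash_k t\quad\text{for all }k\in N_s\text{ and all }t\in L_k^s(X).\tag{2}$$

**Property 2.** *If $f_r(t,X)=f_r(t^0,X)$ and $t^0\vdash_r t$ fails, then there are $q\in J_r(t^0)$ and $p\in t\setminus t^0$ with $a_{pqr}(X)=g_{qr}(t,X)\le g_{qr}(t^0,X)$.*

Indeed, if some $q$ lies in $J_r(t^0)\setminus J_r(t)$, take any $p\in t$ attaining $g_{qr}(t,X)$. Otherwise take $q\in J_r(t^0)$ and $p\in N_{qr}(t)\setminus N_{qr}(t^0)$.

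The inequality $f_k(t,X')\le f_k(t',X')$ is equivalent to
$$\bigwedge_j\bigvee_{i\in t}\bigvee_{j'}\bigwedge_{i'\in t'}\big(a_{ijk}(X')^2\le a_{i'j'k}(X')^2\big).$$
This gives the next property.

**Property 3.** *Each of the conditions $t^0\notin P^s(X')$ and $t^0\notin L^s(X')$ is a Boolean combination, of polynomial size, of inequalities of degree at most two in $X'$. If the data have at most $b$ bits each, the coefficients can be taken to be integers of $O(b)$ bits.*

**Property 4** (quantifier elimination [15, Theorem 14.16]). *Let $S=\{u\in\mathbb R^l:\exists v\in\mathbb R^N\ \Phi(u,v)\}$, where $l\le2$ and $\Phi$ is a Boolean combination of inequalities of degree at most two. Then $S$ has a quantifier-free description by polynomials of degree $2^{O(N)}$. If the coefficients of $\Phi$ are integers of at most $b$ bits, those of the description are integers of $b2^{O(N)}$ bits.*

Every boundary point of $S$ is a zero of a nonzero polynomial of this description. Hence Cauchy's bound on roots gives the following.

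**Property 5.** *There is an absolute integer constant $C_*$ such that, in the integer case of Property 4 with $l=1$, the inequality $\inf S>0$ implies $\inf S>2^{-b2^{C_*N}}$.*

**Property 6** ([16]). *It is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $u=1$, $u+u'=u''$, $uu'=1$ has a solution with all variables in $[1/2,2]$. This problem is called ETR-INV.*

We now introduce the objects used in the constructions. Given $\eta>0$, fix a rational $\beta\in(0,1/2]$ with $(1+\beta)/(1-\beta)\le1+\eta$, and put
$$\mu=\beta/100,\qquad \nu=\mu/9.$$
Constants in the constructions may depend on $\eta$. The points
$$c_0=0,\quad c_1=1,\quad c_2=\frac{3+4\mathbf i}5,\quad c_3=\frac{-3+4\mathbf i}5,\quad c_4=-1,\quad c_5=-\mathbf i$$
are called *poles*. The closed discs of radius $3\mu$ around them are *clusters*. The five *outer* poles divide the unit circle into arcs of at most $90^\circ$. Two distinct poles, and also their clusters, are *neighbours* if they are consecutive on the circle or if one of them is $c_0$.

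**Property 7.** *If $c,c'$ are neighbours and $\ell=|c-c'|/2$, then $\ell\ge1/\sqrt5$, and every pole is at distance at least $\ell$ from $(c+c')/2$.*

The second claim says that $\langle c-c'',c'-c''\rangle\ge0$ for every pole $c''$. It holds because the segment $cc'$ is seen from every other pole at an angle of at most $90^\circ$.

A *framework* consists of a finite set $V$ of nodes and a set $E$ of *cables*. The nodes occupy distinct nonzero points $x_v$ of the clusters, and each cable joins nodes of two neighbouring clusters. Nodes in the outer clusters are *anchors* and form the set $V_0$. The other nodes are *free*. A *placement* $z=(z_v)$ close to $x=(x_v)$ is written as
$$z_v=x_v\exp(\tau_v+\mathbf i\theta_v),$$
and $\theta_v$ is called the *angle* of $v$. The placement *has slack* $\delta>0$ if $\tau_v\ge0$ for all anchors and
$$|z_u-z_v|\le|x_u-x_v|-\delta\quad\text{for all }uv\in E.$$
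It is *normal* if $\tau_v=0$ for all anchors.

For a cable $uv$ with $v\in V_0$, Property 7 gives $\langle x_v,x_v-x_u\rangle\ge2/5-11\mu>0$. So near $x$ the length of this cable increases with $\tau_v$, and we obtain the next property.

**Property 8.** *If a placement sufficiently close to $x$ has slack $\delta$, then so does the normal placement obtained by setting $\tau_v=0$ for all anchors.*

A *wire* from an anchor $u$ to an anchor $v$ is a path of one to five cables, with new inner nodes, that passes from each outer cluster to the next one counterclockwise. In a normal placement near $x$, a cable of the wire is shortened exactly when the angle decreases along it. It is shortened by at most twice that decrease. Hence the following holds.

**Property 9.** *If a normal placement near $x$ has slack $\delta$, then $\theta_u-\theta_v\ge\delta/2$ for every wire from $u$ to $v$. Conversely, if the angles $\theta_u>\theta_v$ are small, then linear interpolation of the angles shortens every cable of the wire.*

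## 4 Lemmas

**Lemma 1.** *Let $s=1$ or let the tariffs be site-independent. Suppose that $r\in K\subseteq N_s$, that $f_k(t,X)=f_k(t^0,X)$ for $k\in K$, and that $t^0\vdash_r t$ fails. Then there are configurations $X'$ arbitrarily close to $X$ such that $f_k(t,X')\le f_k(t^0,X')$ for $k\in K$, with strict inequality for $k=r$.*

*Proof.* Take $p$ and $q$ from Property 2 and put $F=f_r(t^0,X)$. We never move the consumer $q$ or a site of $t^0$, so $f_r(t^0,X')\ge F$. Each move below is chosen small enough to preserve all strict inequalities obtained before it.

Let $s=1$. Move every consumer $j\ne q$ towards a cheapest site of $t$, and then move the site $p$ towards $q$. Now all values $g_{j1}(t,X')$ are less than $F$, as required.

Let $w_{ijk}=w_{jk}$. Denote by $d_j(t)$ the current distance from consumer $j$ to the nearest site of $t$, and let $\sigma(j)$ be such a site at $X$. Let $B$ be the set of consumers with $d_j(t)>d_j(t^0)$ at $X$. Then $q\notin B$, and $B\cap J_k(t^0)=\emptyset$ for $k\in K$.

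First move each $j\in B$ towards $\sigma(j)$. This leaves $f_k(t^0,\cdot)$ unchanged for $k\in K$ and gives
$$w_{jk}d_j(t)<f_k(t^0,X'),\qquad j\in B,\ k\in K.\tag{3}$$

Next move each $j\notin B\cup\{q\}$ towards $\sigma(j)$. The open disc around $y_j$ of radius $|y_j-x_{\sigma(j)}|$ contains no site of $t^0$. Apart from the point $x_{\sigma(j)}$, it contains the closed disc around $y'_j$ of radius $|y'_j-x_{\sigma(j)}|$. Since the sites are distinct,
$$|y_j'-x_{\sigma(j)}|\le d_j(t^0),\quad\text{with strict inequality if }\sigma(j)\notin t^0.\tag{4}$$
Moreover, now $w_{jr}d_j(t)<F$ for all $j\ne q$.

Finally move $p$ towards $q$. Then $d_q(t)<d_q(t^0)$, and therefore $f_r(t,X')<F$. The equality cases of (4) involve only sites of $t^0$, so they are not affected. Thus $d_j(t)\le d_j(t^0)$ for all $j\notin B$. Together with (3), this proves the lemma. $\square$

A *gate* is a framework with one free node joined by cables to three anchors. These are the *output*, with angle $\alpha_0$, and two *terminals*, with angles $\alpha_1,\alpha_2$.

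**Lemma 2.** *For each $\kappa\in\{-1,0,1\}$ there is an upper gate, with rational nodes within $2\mu$ of the poles, and a function*
$$M^+_\kappa(\alpha_1,\alpha_2)=\frac{\alpha_1+\alpha_2}2+\kappa\nu(\alpha_1-\alpha_2)^2+O(|\alpha_1-\alpha_2|^3),\tag{5}$$
*whose remainder is analytic and depends only on $\alpha_1-\alpha_2$, with the following properties.*

*(a) Every normal placement near $x$ with positive slack satisfies $\alpha_0>M_\kappa^+(\alpha_1,\alpha_2)$.*

*(b) If small angles satisfy this inequality, then a displacement of the free node by $O(\max_a|\alpha_a|)$ gives a normal placement with positive slack.*

*There is also a lower gate, with a function $M_\kappa^-$ of the same form (5), for which (a) and (b) hold with the inequality $\alpha_0<M^-_\kappa(\alpha_1,\alpha_2)$.*

*Proof.* Consider one cable from a free node at a real point $\rho>0$ to an anchor at
$$\rho+d(\sigma+\mathbf i)=d(\gamma+\mathbf i),\qquad d>0,\quad \gamma=\sigma+\rho/d.$$
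Move the free node to $\rho e^{\tau+\mathbf i\varphi}$, rotate the anchor by $\alpha$, and put $\chi=\alpha-\varphi$. Expanding the squared length shows that the cable is shortened if and only if
$$\gamma\cos\chi-\sin\chi>\gamma\cosh\tau-\sigma\sinh\tau.$$
The left side has derivative $-1$ at $\chi=0$. So near zero this condition reads $\alpha-\varphi<\psi(\tau)$, where $\psi$ is analytic and
$$\psi(\tau)=\sigma\tau-\tfrac12(\sigma+\rho/d)(1+\sigma^2)\tau^2+O(\tau^3).\tag{6}$$
For an anchor at the conjugate point $\rho+d(\sigma-\mathbf i)$ the condition is $\varphi-\alpha<\psi(\tau)$.

Put
$$(\sigma_0,d_0)=(\mu,1),\qquad(\sigma_1,d_1)=\left(\tfrac34-\mu,\tfrac45\right),\qquad(\sigma_2,d_2)=\left(-\tfrac34-\mu,\tfrac45\right),$$
$$D=2(1+\sigma_0^2)+\tfrac54(2+\sigma_1^2+\sigma_2^2),\qquad \rho=\left(\tfrac{27}8+\kappa\right)\frac\mu D.$$
Since $D\ge9/2$, we have $0<\rho<\mu$. Place the free node at $\rho$, the terminals at $\rho+d_a(\sigma_a+\mathbf i)$ for $a=1,2$, and the output at $\rho+d_0(\sigma_0-\mathbf i)$. These points are within $2\mu$ of $c_0,c_2,c_3,c_5$ respectively.

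Let $\psi_a$ be the function (6) for $(\sigma_a,d_a)$. All three cables are shortened if and only if
$$\max\{\alpha_1-\psi_1(\tau),\ \alpha_2-\psi_2(\tau)\}<\varphi<\alpha_0+\psi_0(\tau).\tag{7}$$
Since $\sigma_1-\sigma_2=3/2$, the equation $\psi_1(\tau)-\psi_2(\tau)=\alpha_1-\alpha_2$ has a unique small solution
$$\tau^*=\tfrac23(\alpha_1-\alpha_2)+O((\alpha_1-\alpha_2)^2),$$
which is analytic in $\alpha_1-\alpha_2$. Define
$$M^+_\kappa=\alpha_1-(\psi_0+\psi_1)(\tau^*)=\alpha_2-(\psi_0+\psi_2)(\tau^*).$$

Near zero $\psi_0+\psi_1$ increases and $\psi_0+\psi_2$ decreases, because their derivatives at zero are $3/4$ and $-3/4$. Hence (7) implies $\alpha_0>M_\kappa^+$: use the first terminal if $\tau\le\tau^*$ and the second one otherwise. Conversely, if $\alpha_0>M_\kappa^+$, then (7) holds with $\tau=\tau^*$ and a suitable $\varphi=O(\max_a|\alpha_a|)$. This proves (a) and (b).

To verify (5), note that
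$$2\sigma_0+\sigma_1+\sigma_2=0,\qquad 2\sigma_0^3+\sigma_1^3+\sigma_2^3=-\tfrac{27}8\mu.$$
Therefore (6) gives
$$(2\psi_0+\psi_1+\psi_2)(\tau)=-\tfrac12\left(\rho D-\tfrac{27}8\mu\right)\tau^2+O(\tau^3)=-\tfrac12\kappa\mu\tau^2+O(\tau^3).$$
Averaging the two expressions for $M_\kappa^+$, we obtain
$$M_\kappa^+=\tfrac12(\alpha_1+\alpha_2)+\tfrac14\kappa\mu(\tau^*)^2+O(|\tau^*|^3),$$
which is (5).

Reflection in the imaginary axis preserves the set of poles and reverses all angles. The reflection of the upper gate for $-\kappa$ is therefore a lower gate, with $M^-_\kappa(\alpha_1,\alpha_2)=-M^+_{-\kappa}(-\alpha_1,-\alpha_2)$. $\square$

Near zero the functions $M^\pm_\kappa$ increase in both arguments, and $M_\kappa^\pm(\alpha,\alpha)=\alpha$. Hence their values lie between their arguments. For $\xi\in\mathbb R^N$ we write $|\xi|=\max_a|\xi_a|$.

**Lemma 3.** *There are constants $\varepsilon_0,C_0>0$, depending only on $\eta$, for which the following holds. Let $Q_1,\dots,Q_M$ be nonzero integer polynomials in $\xi_1,\dots,\xi_N$ of degree at most two without constant terms. Let $H_l$ be the sum of the absolute values of the coefficients of $Q_l$, let $\xi^{(l)}$ be the vector of variables occurring in $Q_l$, and put $H=N+\sum_lH_l$.*

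*In time polynomial in $H$ one can construct a framework containing a gate, with $O(H)$ nodes and cables and with rational coordinates of $O(\log H)$ bits. There are functions $G_l$ on $\{|\xi|\le\varepsilon_0\}$ satisfying*
$$|G_l(\xi)-Q_l(\xi)|\le C(H_l)\,|\xi^{(l)}|^3,\tag{8}$$
*where $C(H_l)$ depends only on $H_l$ and $\eta$, such that:*

*(a) every placement $z$ near $x$ with slack $\delta$ yields a vector $\xi$ with $|\xi|=O(\|z-x\|)$ and $G_l(\xi)\ge\nu\delta/2$ for all $l$;*

*(b) if $|\xi|\le\varepsilon_0$ and $G_l(\xi)>0$ for all $l$, then there is a placement $z$ with positive slack and $\|z-x\|\le C_0|\xi|$.*

*Proof.* Take input anchors with angles $\theta_0,\dots,\theta_N$ in the cluster of $c_1$. Put $\xi_a=\nu(\theta_a-\theta_0)$, so that $\xi_0=0$. By the identity $2\xi_a\xi_b=\xi_a^2+\xi_b^2-(\xi_a-\xi_b)^2$, the polynomial $2Q_l$ is a sum of at most $3H_l$ terms of the forms
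$$\kappa(\xi_a-\xi_b)^2\quad(\kappa=\pm1)\qquad\text{and}\qquad\xi_a-\xi_b.$$
These terms involve only $\xi_0$ and $\xi^{(l)}$. Add terms $\xi_0-\xi_0$ until their number is $2^d=O(H_l)$ with $d\ge1$.

Assign a lower and an upper expression to each term:

- to $\kappa(\xi_a-\xi_b)^2$, the lower expression $M_\kappa^-(\theta_a,\theta_b)$ and the upper expression $M_0^+(\theta_a,\theta_b)$;
- to $\xi_a-\xi_b$, the lower expression $\theta_a$ and the upper expression $\theta_b$.

By (5), the lower expression minus the upper one, multiplied by $\nu$, equals the term up to $O(|\xi^{(l)}|^3)$.

Combine the lower expressions by a complete binary tree of operations $M_0^-$ into an expression $\Theta^-_l$. Combine the upper ones in the same way by operations $M_0^+$ into $\Theta_l^+$. All intermediate values lie between the smallest and the largest input angle used. Hence the expressions are defined in a neighbourhood of zero that depends only on $\eta$. Put
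$$G_l=2^{d-1}\nu\,(\Theta_l^--\Theta_l^+).$$
This function depends only on $\xi$, because the operations commute with a common shift of the angles. Each tree computes the mean of its $2^d$ arguments up to $O(|\xi^{(l)}|^3)$, which gives (8).

Represent each operation by its own gate. The node representing an expression is an input anchor or the output of a gate. Add the following wires:

- from each terminal of an upper gate to the node representing the corresponding argument;
- to each terminal of a lower gate from the node representing the corresponding argument;
- for each $l$, a final wire from the output of $\Theta_l^-$ to the output of $\Theta^+_l$.

Scaling a gate about the origin by a factor in $[1,1+\mu/2]$ keeps its nodes in their clusters and preserves its properties (a) and (b). We choose these factors and the remaining nodes one after another from rational grids of size $O(H)$, so that all nodes are distinct.

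(a) By Property 8 we may assume that the placement is normal. Apply Property 9, Lemma 2(a) and monotonicity inductively along the trees. The output of the upper tree has angle at least $\Theta_l^+$, and the output of the lower tree has angle at most $\Theta^-_l$. The final wire then gives $\Theta_l^--\Theta_l^+\ge\delta/2$, so $G_l(\xi)\ge\nu\delta/2$.

(b) Since $G_l(0)=0$, we have $\xi\neq0$. Put $\theta_0=0$ and $\theta_a=\xi_a/\nu$, and take a small $\gamma>0$. In an upper tree, give each terminal the angle of its argument plus $\gamma$, and give each output the value of $M_0^+$ at its terminals plus $\gamma$. In a lower tree do the same with the functions $M_\kappa^-$ and with $-\gamma$.

As $\gamma\to0$, these angles tend to the values of the corresponding expressions. So for small $\gamma$ all of them are at most $2|\xi|/\nu$ in absolute value, and the angle strictly decreases from the beginning to the end of every wire, including the final ones. Property 9 and Lemma 2(b) now place the remaining nodes. There are only six types of gates, so $\varepsilon_0$ and $C_0$ depend only on $\eta$. $\square$

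**Lemma 4.** *From a framework of Lemma 3 one can construct, in time polynomial in $H$, a problem with $s=2$, $T=\{t^0,t^1\}$, $m+n=O(H)$, $\eta$-uniform tariffs, data of $O(\log H)$ bits and $f(t^0,X)=f(t^1,X)=(1,1)$, such that:*

*(a) if $X'$ is near $X$, $t^1$ dominates $t^0$ at $X'$, and $\delta=\max_k(f_k(t^0,X')-f_k(t^1,X'))$, then there is a placement $z$ with slack $\delta/3$ and $\|z-x\|=O(\|X'-X\|)$;*

*(b) every placement $z$ with positive slack and $\|z-x\|\le\mu$ yields a configuration $X'$ with $\|X'-X\|\le\|z-x\|$ at which $t^1$ dominates $t^0$;*

*(c) the tariffs of one consumer can be changed so that $t^0$ is a lexicographic optimum of the new problem, and is stable there if and only if it is a stable Pareto optimum of the original problem.*

*Proof.* The sites are the nodes of $V$ together with a set $U$ of five new points, one in each outer cluster. Put
$$t^0=V_0\cup U,\qquad t^1=V.$$
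One consumer $o$ is placed at the origin, and we put $\ell_o=1$. For each cable $e$ with ends $v_1(e),v_2(e)$, place a consumer $e$ on the segment between these ends, within $\mu$ of its midpoint. Let $\ell_e$ be half the distance between the two corresponding poles. As before, rational grids of size $O(H)$ suffice to make all points distinct.

Call the triples $(v,o,k)$ with $v\in V_0$, and the triples $(v_k(e),e,k)$, *active*. Define
$$w_{ijk}=\begin{cases}1/|x_i-y_j|&\text{if }(i,j,k)\text{ is active},\\ (1-\beta)/\ell_j&\text{if }i\in U,\ j\ne o,\\ (1+\beta)/\ell_j&\text{otherwise}.\end{cases}$$
The squares of these numbers are rational.

Let $\|X'-X\|\le\mu$. The distance from a site to a consumer $e$ differs by at most $9\mu\le21\mu\ell_e$ from the distance between the pole of the site and the midpoint of the two poles of $e$. By Property 7 it is at least $(1-21\mu)\ell_e$. For the sites in the two clusters of $e$ it is at most $(1+21\mu)\ell_e$. The distance from $o$ is within $5\mu$ of $1$ for the sites in outer clusters, and is at most $5\mu$ for the free nodes. The initial distances in active triples exceed $2/5$, so all active costs lie in $[1-5\mu,1+5\mu]$. Finally,
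$$(1+\beta)(1-21\mu)>1+5\mu,\qquad(1-\beta)(1+21\mu)<1-5\mu.$$

These estimates show that all tariffs of a consumer $j$ lie in $[(1-\beta)/\ell_j,(1+\beta)/\ell_j]$, so the tariffs are $\eta$-uniform. They also determine the cheapest sites:

- Under $t^0$, each consumer $e$ is served from $U$ at cost below $1-5\mu$, and the cheapest site for $o$ is an anchor.
- Under $t^1$, the consumer $o$ is served from a free node at cost below $1-5\mu$, and the cheapest site for $e$ in criterion $k$ is $v_k(e)$.

Consequently
$$f(t^0,X')=(\lambda_0,\lambda_0),\qquad f(t^1,X')=(\lambda_1,\lambda_2),\tag{9}$$
where
$$\lambda_0=\min_{v\in V_0}\frac{|x'_v-y_o'|}{|x_v|},\qquad\lambda_k=\max_{e\in E}\frac{|x'_{v_k(e)}-y'_e|}{|x_{v_k(e)}-y_e|},\quad k=1,2.$$

(a) We have $\lambda_1,\lambda_2\le\lambda_0$ and $\delta=\lambda_0-\min\{\lambda_1,\lambda_2\}$. Put $z_v=(x'_v-y'_o)/\lambda_0$. Then $|z_v|\ge|x_v|$ for all anchors. For a cable $e$ with $u=v_1(e)$ and $v=v_2(e)$, the triangle inequality gives
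$$|z_u-z_v|\le\frac{\lambda_1|x_u-y_e|+\lambda_2|x_v-y_e|}{\lambda_0}\le|x_u-x_v|-\frac{2\delta}{5\lambda_0}\le|x_u-x_v|-\frac\delta3.$$

(b) Move the sites of $V$ to $z$, and keep $o$ and $U$ fixed. Let each consumer $e$ divide its new segment in the original ratio. Then $\lambda_1,\lambda_2<1\le\lambda_0$.

(c) For every free node $v$, change $w_{vo1}$ so that $a_{vo1}(X)=2$. Near $X$ the only change in (9) is that $f_1(t^1,X')=\max\{\lambda_0,\lambda_1\}$. So $t^0$ loses lexicographic optimality exactly when $\lambda_1\le\lambda_0$ and $\lambda_2<\lambda_0$. This condition implies domination in the original problem. Conversely, if domination occurs arbitrarily close to $X$, then (a) and the proof of (b) give configurations arbitrarily close to $X$ with $\lambda_1,\lambda_2<\lambda_0$. $\square$

The last lemma provides hard systems that are insensitive to the cubic errors in (8).

**Lemma 5.** *From an instance of ETR-INV one can construct in polynomial time quadratic forms $Q_l(\xi)$ with polynomially bounded integer coefficients such that:*

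*(a) if the instance is solvable, then all the forms are positive at some point;*

*(b) otherwise $\xi=0$ is the only point at which all the forms are nonnegative.*

*Proof.* Write the instance, including the bounds on its variables, as a system $p_a(u)\ge0$, $u\in\mathbb R^r$, of degree at most two with bounded integer coefficients. Put
$$S=\Big\{\delta\ge0:\ \exists u\ \ \textstyle\sum_iu_i^2\le4r+1\ \ \&\ \ \forall a\ (p_a(u)+\delta\ge0)\Big\}.$$
If the instance is unsolvable, then $\inf S>0$ by compactness. By Property 5 we can compute a polynomially bounded integer $N$ such that in this case $\inf S>2^{-2^N}$.

In the variables $\xi=(h,u,\zeta_0,\dots,\zeta_N)$ take the forms
$$(4r+1)h^2-\sum_iu_i^2-\sum_l\zeta_l^2,\qquad h^2p_a(u/h)+h\zeta_N,$$
$$h^2-2h\zeta_0,\qquad h\zeta_l\ \ (0\le l\le N),\qquad\zeta_l^2-h\zeta_{l+1}\ \ (0\le l<N).$$

If $u$ solves the instance, all these forms are positive for $h=1$, $\zeta_0=1/4$ and $\zeta_{l+1}=\zeta_l^2/2$.

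Suppose that all the forms are nonnegative at some $\xi\ne0$. The first form gives $h\ne0$, so by homogeneity we may take $h=1$. Then $0\le\zeta_N\le2^{-2^N}$ and $\zeta_N\in S$. Hence the instance is solvable. $\square$

## 5 Theorems

**Theorem 1.** *Let $s=1$ or let the tariffs be site-independent. Then $t^0\in P^s(X)$ is stable if and only if (1) holds, and $t^0\in L^s(X)$ is stable if and only if (2) holds.*

*Proof.* Necessity. If (1) fails for a trajectory $t$ and a criterion $r$, apply Lemma 1 with $K=N_s$. Then $t$ dominates $t^0$ at configurations arbitrarily close to $X$. If (2) fails for some $t\in L_r^s(X)$, apply Lemma 1 with $K=N_r$. Then $t$ is lexicographically better than $t^0$ at such configurations.

Sufficiency. This follows from Property 1 and the continuity of $A(X)$. $\square$

**Theorem 2.** *Deciding whether a given Pareto optimal trajectory is stable is $\forall\mathbb R$-complete. For every fixed $\eta>0$ it remains so when $s=2$, $|T|=2$ and the tariffs are $\eta$-uniform. With arbitrary tariffs, deciding whether a given lexicographically optimal trajectory is stable is also $\forall\mathbb R$-complete, even when $s=2$ and $|T|=2$.*

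*Proof.* Membership. For either optimality principle, let $S$ be the set of $\varepsilon\ge0$ such that $t^0$ is not optimal at some $X'$ with $\|X'-X\|\le\varepsilon$. By Properties 3 and 5 we can compute a polynomially bounded $N$ such that $\inf S=0$ or $\inf S>2^{-2^N}$. Thus $t^0$ is unstable if and only if $2^{-2^N}\in S$. The number $2^{-2^N}$ is defined by the equations $\zeta_0=1/2$, $\zeta_{l+1}=\zeta_l^2$. So instability is expressed by an existential sentence of polynomial size.

Hardness. Given an instance of ETR-INV, apply Lemmas 5, 3 and 4 in turn. We consider two cases.

*Case 1. The instance is solvable.* Take $\xi$ at which all the forms are positive. By (8),
$$G_l(\varepsilon\xi)=\varepsilon^2Q_l(\xi)+O(\varepsilon^3)>0$$
for all $l$ and all small $\varepsilon>0$. By Lemmas 3(b) and 4(b), the trajectory $t^0$ is unstable.

*Case 2. The instance is unsolvable.* By Lemma 5(b) and compactness, $\min_lQ_l(\xi)\le-C|\xi|^2$ for some $C>0$ and all $\xi$. Hence $\min_lG_l(\xi)\le0$ in a neighbourhood of zero. By Lemmas 4(a) and 3(a), the trajectory $t^0$ is stable.

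The lexicographic statement follows from Lemma 4(c). $\square$

**Theorem 3.** *Every unstable Pareto optimal trajectory has an order of instability $\omega$, and $\omega\le2^{O(m+n)}$. For every $\eta>0$ and $N\ge2$ there is a problem with $s=2$, $|T|=2$, $\eta$-uniform tariffs and $m+n=O(N)$ in which a Pareto optimal trajectory is unstable with $\omega\ge2^{N-1}$.*

*Proof.* Upper bound. The set $\{(\varepsilon,\delta):\varepsilon\ge0,\ \delta\le\Delta(\varepsilon)\}$ has the form required in Property 4. The quantified variables are the $2(m+n)$ coordinates of $X'$ and two nonnegative variables whose squares equal $f_k(t^0,X')^2$ and $f_k(t,X')^2$.

Thus $\Delta$ is a semialgebraic function, positive for $\varepsilon>0$. Its Puiseux expansion gives $\Delta(\varepsilon)=(C+o(1))\varepsilon^\omega$ with $C>0$. The points $(\varepsilon,\Delta(\varepsilon))$ lie on the boundary of the set above. Hence some nonzero polynomial of degree $2^{O(m+n)}$ vanishes at these points along a sequence $\varepsilon\to0$. Two distinct monomials $\varepsilon^a\delta^b$ and $\varepsilon^{a'}\delta^{b'}$ of this polynomial must then have the same order, that is, $a+b\omega=a'+b'\omega$. So $b\ne b'$ and $\omega\le|a-a'|\le2^{O(m+n)}$.

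Lower bound. Apply Lemmas 3 and 4 to the polynomials
$$\xi_l\quad(1\le l\le N),\qquad\xi_l^2-4\xi_{l+1}\quad(1\le l<N).$$
Take a small $\xi_1>0$ and put $\xi_{l+1}=\xi_l^2/8$. The polynomials take the values $\xi_l$ and $\xi_l^2/2$, while the corresponding errors in (8) are $O(\xi_l^3)$. So all the functions $G$ are positive, and $t^0$ is unstable.

Now let $\varepsilon>0$ be small and put $\delta=\Delta(\varepsilon)$. Lemmas 4(a) and 3(a) give a vector $\xi$ with $|\xi|=O(\varepsilon)$ at which all the functions $G$ are at least $\nu\delta/6$. By (8), the first group of polynomials gives $\xi_l\ge\nu\delta/12$. The second group gives
$$4\xi_{l+1}\le\xi_l^2+O(\xi_l^3+\xi_{l+1}^3),$$
and hence $\xi_{l+1}\le\xi_l^2$. Therefore
$$\Delta(\varepsilon)\le\frac{12}\nu\,\xi_N\le\frac{12}\nu\,\xi_1^{2^{N-1}}=O\big(\varepsilon^{2^{N-1}}\big).\qquad\square$$

**Theorem 4.** *If the data have at most $b$ bits each, then every stable Pareto optimal trajectory satisfies $R(t^0)\ge2^{-b2^{O(m+n)}}$. For every fixed $\eta>0$ and all sufficiently large $N$ there is a problem with $s=2$, $|T|=2$, $\eta$-uniform tariffs, $m+n=O(N)$ and $b=O(\log N)$ in which a Pareto optimal trajectory satisfies*
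$$0<R(t^0)\le2^{-2^{N-1}}.$$

*Proof.* The first claim follows from Properties 3 and 5, applied to the set $S$ from the proof of Theorem 2.

For the second claim, let $C_1\ge1$ be an integer bounding the constants $C(H_l)$ in (8) for $H_l\le5$. Apply Lemmas 3 and 4 to the following polynomials in $\xi=(h,\zeta_0,\dots,\zeta_N)$:
$$\zeta_l,\quad h-\zeta_l\quad(0\le l\le N),\qquad4\zeta_0-h,\qquad h\zeta_{l+1}-\zeta_l^2\quad(0\le l<N),\tag{10}$$
$$4C_1h^2-\zeta_N.\tag{11}$$
The constant $C_2$ in (8) for the polynomial (11) does not depend on $N$.

Suppose that $t^0$ is unstable. Then there is a sequence of nonzero vectors $\xi\to0$ at which all the functions $G$ are positive. By (8), a limit point of $\xi/|\xi|$ satisfies
$$0\le\zeta_l\le h,\qquad4\zeta_0\ge h,\qquad h\zeta_{l+1}\ge\zeta_l^2,\qquad\zeta_N\le0.$$
The first group of inequalities gives $h=1$. The next two give $\zeta_l>0$ for all $l$, which contradicts the last one. Hence $R(t^0)>0$.

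Now put $r_l=\frac12(\frac23)^{2^l}$, so that $r_0=1/3$ and $r_{l+1}=2r_l^2$. Take
$$h=\frac{r_N}{3C_1},\qquad\zeta_l=r_lh.$$
Then $|\xi|=h$, and the polynomials (10) satisfy
$$\zeta_l\ge3C_1h^2,\qquad h-\zeta_l\ge\tfrac23h,\qquad4\zeta_0-h=\tfrac13h,\qquad h\zeta_{l+1}-\zeta_l^2=\tfrac12r_{l+1}h^2\ge\tfrac32C_1h^3.$$
All these values exceed $C_1h^3$. The polynomial (11) equals $C_1h^2$, which exceeds $C_2h^3$ for large $N$. So all the functions $G$ are positive at $\xi$. For large $N$ we also have $h\le\varepsilon_0$ and $C_0h\le\mu$. Lemmas 3(b) and 4(b) then give
$$R(t^0)\le C_0h\le C_0(2/3)^{2^N}\le2^{-2^{N-1}}.\qquad\square$$

## 6 Corollaries

Conditions (1) and (2) are checked by comparing squared costs. Hence Theorems 1 and 2 give the first two corollaries.

**Corollary 1.** *If $s=1$ or the tariffs are site-independent, then stability coincides with matrix stability. For a listed family $T$ it can be recognized in polynomial time.*

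**Corollary 2.** *Fix $\eta>0$ and consider bicriteria problems with two trajectories and $\eta$-uniform tariffs. Stability of a Pareto optimum has no criterion verifiable in polynomial time unless $\mathrm P=\exists\mathbb R$. Instability has no certificates of polynomial size verifiable in polynomial time unless $\mathrm{NP}=\exists\mathbb R$.*

The relations $\vdash_k$ use only the values of the costs at $X$. The next corollary shows, without any complexity assumption, that even their derivatives up to an exponential order do not determine stability among analytic cost functions.

**Corollary 3.** *For $N\ge3$, the unstable trajectory of Theorem 3 becomes stable when a suitable homogeneous polynomial of degree $2^{N-1}-2$ in the displacements is added to some of the costs.*

*Proof.* Let $\pi(X')$ be the sum of the squared displacements of all points, raised to the power $2^{N-2}-1$. Add it to the active costs of all consumers $e\in E$. Near $X$ this adds $(\pi,\pi)$ to $f(t^1,X')$ and leaves $f(t^0,X')$ unchanged. Domination at a distance $\varepsilon=\|X'-X\|>0$ would imply $\Delta(\varepsilon)\ge\pi(X')\ge\varepsilon^{2^{N-1}-2}$ in the original problem. By Theorem 3 this is impossible for small $\varepsilon$. $\square$

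The conditions $|z_v|\ge|x_v|$ can be read as struts joining the anchors to a vertex at the origin. So Lemmas 3 and 5, used as in the proof of Theorem 2, also give the following.

**Corollary 4.** *Consider planar tensegrity frameworks with rational vertices in which all struts share one vertex. It is $\exists\mathbb R$-hard to decide whether arbitrarily small displacements can shorten every cable without shortening any strut.*

## 7 Examples

The following two problems have the same trajectories and the same cost matrix. In the first one, a stable trajectory violates condition (1).

**Example 1.** Let $m=5$, $n=4$, $s=2$, $T=\{t^0,t^1\}$, $t^0=\{1,2,3,4\}$, $t^1=\{1,2,3,5\}$, and
$$x_1=(5,0),\quad x_2=(-3,4),\quad x_3=(-3,-4),\quad x_4=(6,0),\quad x_5=(0,1),$$
$$y_1=(1,2),\quad y_2=(-3,0),\quad y_3=(1,-2),\quad y_4=(0,0).$$
Choose the tariffs so that the cost matrices of the two criteria at $X$ are
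$$A_1=\begin{pmatrix}2&3&3&2\\3&2&3&2\\3&3&2&2\\1&1&1&3\\3&3&3&1\end{pmatrix},\qquad A_2=\begin{pmatrix}3&3&2&2\\2&3&3&2\\3&2&3&2\\1&1&1&3\\3&3&3&1\end{pmatrix}.$$
Then $f(t^0,X)=f(t^1,X)=(2,2)$, $J_k(t^0)=\{4\}$ and $J_k(t^1)=\{1,2,3\}$ for $k=1,2$. So (1) fails, and $t^0$ is not matrix stable.

The points $y_1,y_2,y_3$ are the midpoints of the sides of the triangle $x_1x_2x_3$, and $y_4$ is its circumcenter. Suppose that $t^1$ dominates $t^0$ near $X$. Arguing as in Lemma 4(a) and Property 8, we obtain a nearby triangle inscribed in the same circle with all three sides shorter. This means $\theta_1>\theta_2>\theta_3>\theta_1$, which is impossible. Thus $t^0$ is stable.

**Example 2.** In Example 1 replace $y_1$ by $(2,3)$, and recompute the tariffs of this consumer so that $A_1$ and $A_2$ stay the same. Make the following moves, each sufficiently small compared with the previous one:

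1. Move $y_1$ perpendicularly towards the line $x_1x_2$.
2. Rotate $x_2$ counterclockwise about the origin.
3. Move $y_2$ towards $x_3$.
4. Rotate $x_3$ counterclockwise about the origin.
5. Move $y_3$ towards $x_1$.

All six costs equal to $2$ in the first three columns of $A_1$ and $A_2$ become smaller than $2$, while $f(t^0,X')=(2,2)$. Hence $t^1$ dominates $t^0$, and $t^0$ is unstable. Together with Example 1, this shows that for two criteria and arbitrary tariffs no condition on $T$ and $A(X)$ alone characterizes stability.
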